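\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathsf H}
\newcommand{\F}{\mathrm F}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zc}{Z_{\mathsf{cvx}}}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof That Convex Relaxation Is Minimax-Optimal\\
for Noisy Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Fan, Wang and Yan proved that nuclear-norm regularized least squares
attains the minimax rate, up to logarithms, for noisy blind deconvolution
under a random Fourier design. We give a short proof that involves no
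algorithm and no induction. It minimizes the objective over a small family of
rank-one matrices and shows that the result solves the convex program exactly.
The only probabilistic tools are scalar tail inequalities and nets of the
sphere. The required sample size drops from $\mu^2K\log^9m$ to
$\mu^2K\log^4m$. The same two lemmas also lead to a short proof of the
companion theorem on gradient descent.
\end{abstract}

\section{Introduction and motivation}

Consider the task of estimating $h^\star,x^\star\in\CC^K$ from the noisy
bilinear observations
\begin{equation}\label{eq:model}
y_j=b_j^\HH h^\star x^{\star\HH}a_j+\xi_j,\qquad 1\le j\le m,
\end{equation}
where $a_j,b_j\in\CC^K$ are known. This is the frequency-domain form of blind
deconvolution when each signal belongs to a known subspace \cite{ARR}. The
data depend on the signals only through $Z^\star=h^\star x^{\star\HH}$. We write
\[
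\A(Z)=(b_j^\HH Za_j)_{1\le j\le m},\qquad \A^*(w)=\sum_j w_jb_ja_j^\HH .
\]

\subsection{Convex and nonconvex algorithms}

\paragraph{Convex relaxation.}
Our main subject is the program
\begin{equation}\label{eq:cvx}
\underset{Z\in\CC^{K\times K}}{\text{minimize}}\quad
F(Z)=\|y-\A(Z)\|^2+2\lambda\|Z\|_* .
\end{equation}

\paragraph{Nonconvex optimization.}
Algorithm~1 of \cite{CFWY} starts from vectors $h^0,x^0$ of equal norm such
that $h^0x^{0\HH}$ is the leading term in the singular value decomposition
(SVD) of $\A^*(y)$. With $Y^t=\A^*(y-\A(h^tx^{t\HH}))$, it takes the gradient
step
\begin{equation}\label{eq:gd}
h^{t+1/2}=h^t+\eta(Y^tx^t-\lambda h^t),\qquad
x^{t+1/2}=x^t+\eta(Y^{t\HH}h^t-\lambda x^t).
\end{equation}
It then multiplies these vectors by reciprocal positive numbers to obtain
$h^{t+1},x^{t+1}$ of equal norm.

\subsection{Complexity of the prior analysis}

The main theorem of Chen, Fan, Wang and Yan \cite[Theorem~1]{CFWY} bounds the
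error of \eqref{eq:cvx} by $O(\sigma\sqrt{K\log m})$ at noise level $\sigma$.
Theirs is the only proof we know of. It runs gradient descent from the truth
for $m^{20}$ steps, alongside $m$ leave-one-out trajectories. A six-part
induction controls these trajectories, with realignment at every step and with
several estimates imported from \cite{MWCC}. A descent argument then finds an
almost stationary iterate. Finally, a uniform deviation bound and an
injectivity bound over tangent spaces show that this iterate is close to the
convex solution.

We construct the convex solution directly, using one lemma of concentration
bounds and one deterministic lemma. Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\centering
\caption{Two analyses of \eqref{eq:cvx}, with $\|Z^\star\|_\F=1$ and constants
omitted.}\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline
 & \cite{CFWY} & This paper\\ \hline
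Sample size & $\mu^2K\log^9m$ & $\mu^2K\log^4m$\\
Largest noise level & $(K\log^5m)^{-1/2}$ & $(K\log^4m)^{-1/2}$\\
Leave-one-out objects & $m$ trajectories & $m$ points\\
Induction over iterations & yes & no\\
Minimizer shown to be & nearly rank one & unique and of rank one\\ \hline
\end{tabular}
\end{table}

\subsection{Paper organization and notation}

Section~\ref{sec:main} states the results and explains the ideas,
Section~\ref{sec:prior} covers earlier work, and Section~\ref{sec:disc}
concludes. The proofs are in the appendices.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ and
$\|\cdot\|_*$ for the Frobenius and nuclear norms, and
$\|\cdot\|_{\infty\to\infty}$ for the largest absolute row sum. A bar denotes
entrywise conjugation, $\circ$ is the entrywise product, and $D_w$ is the
diagonal matrix with diagonal $w$. The symbols $\lesssim$, $O(\cdot)$ and $C$
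involve absolute constants only.

\section{Main results}\label{sec:main}

\subsection{Blind deconvolution under random Fourier designs}

\paragraph{Model and assumptions.}
We work in the model of \cite{CFWY}. The independence of the noise from the
design, which is used there implicitly, is stated here.

\begin{assumption}\label{ass}
The vectors $a_j$ are i.i.d.\
$\mathcal N(0,\frac12I_K)+i\mathcal N(0,\frac12I_K)$. The matrix
$B=[b_1,\dots,b_m]^\HH$ is formed by the first $K$ columns of the unitary
$m\times m$ discrete Fourier matrix. The $\xi_j$ are centered, independent of
each other and of the design, and satisfy $\|\xi_j\|_{\psi_2}\le\sigma$, where
$\sigma>0$.
\end{assumption}

The incoherence parameter is
$\mu=\sqrt m\,\|Bh^\star\|_\infty/\|h^\star\|\ge1$.

\paragraph{Main theory.}
We begin with the convex program.

\begin{theorem}[Convex relaxation]\label{thm:cvx}
Let $\lambda=C_\lambda\sigma\sqrt{K\log m}$, where $C_\lambda$ is any
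sufficiently large constant. There are $C_1,c_1>0$, depending only on
$C_\lambda$, with the following property. If Assumption~\ref{ass} holds and
\begin{equation}\label{eq:hyp}
m\ge C_1\mu^2K\log^4m,\qquad \sigma\sqrt{K\log^4m}\le c_1\|Z^\star\|_\F,
\end{equation}
then with probability $1-O(m^{-10}+me^{-K})$ the program \eqref{eq:cvx} has a
unique minimizer $\Zc$. This minimizer has rank one and satisfies
\begin{equation}\label{eq:sharp}
\Big\|\Zc-\Big(1-\frac{\lambda}{\|Z^\star\|_\F}\Big)Z^\star\Big\|_\F
\lesssim\sigma\sqrt K .
\end{equation}
In particular,
$\|\Zc-Z^\star\|\le\|\Zc-Z^\star\|_\F\le2C_\lambda\sigma\sqrt{K\log m}$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~1]{CFWY}, which has $\log^9m$ and $\log^5m$ in
\eqref{eq:hyp} and failure probability $O(m^{-3}+me^{-K})$. That theorem also
covers the best rank-one approximation of $\Zc$, which here is $\Zc$ itself.
Optimality up to logarithms refers to the lower bound
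\cite[Theorem~5]{CFWY}.
\end{remark}

The error of the nonconvex iterates is measured modulo scaling, by
\[
d_t=\min_{\alpha\in\CC\setminus\{0\}}
\big(\|h^t/\bar\alpha-h^\star\|^2+\|\alpha x^t-x^\star\|^2\big)^{1/2}.
\]

\begin{theorem}[Nonconvex optimization]\label{thm:gd}
Let $\|h^\star\|=\|x^\star\|=1$, take $\lambda$ as in Theorem~\ref{thm:cvx},
and fix $\eta\in(0,1/2]$. There are $C_2,c_2>0$, depending only on $C_\lambda$
and $\eta$, with the following property. If Assumption~\ref{ass} holds,
$m\ge C_2\mu^2K\log^5m$ and $\sigma\sqrt{K\log^5m}\le c_2$, then with
probability $1-O(m^{-10}+me^{-K})$ we have, for all $0\le t\le m^{20}$,
\[
d_0\lesssim\sqrt{\frac{\mu^2K\log m}{m}}+\lambda,\qquad
d_t\le(1-\eta/4)^td_0+C\lambda,\qquad
\|h^tx^{t\HH}-Z^\star\|_\F\le2d_t .
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem~2]{CFWY}, in the normalization used in its proof, with
$\log^5m$ in place of $\log^9m$. Other values of $\|h^\star\|=\|x^\star\|$
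follow by rescaling, with step size $\eta/\|Z^\star\|_\F$. The proof of
Theorem~\ref{thm:cvx} does not use Theorem~\ref{thm:gd}.
\end{remark}

\subsection{Insights}

\begin{itemize}
\item \emph{Fixing the scale.} We set the component of $x$ along $x^\star$
equal to one and keep the scale-invariant penalty $2\lambda\|h\|\|x\|$. The
objective is then strongly convex, in the ordinary sense, on a convex set
defined by three norm constraints. It remains to show that the minimizer over
this set is stationary.
\item \emph{Comparing two objective values.} Every residual on this set is
$O(\sigma\sqrt{\log m})$. By strong convexity, deleting one sample moves the
minimizer by $O(\sigma\sqrt{\log m})$. This crude bound is all the decoupling
we need.
\item \emph{Centering at the shrunken truth.} Most of the error is
deterministic shrinkage of size $\lambda$. The rest has size $\sigma\sqrt K$,
which is smaller by a factor $C_\lambda\sqrt{\log m}$. Because of this margin,
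one elementary bound on weighted Gaussian matrices gives both the strong
convexity and the dual certificate.
\end{itemize}

\section{Prior art}\label{sec:prior}

The convex approach to \eqref{eq:model} is due to Ahmed, Recht and Romberg
\cite{ARR}, whose noise bound loses a dimension factor. Krahmer and St\"oger
\cite{KS} showed that, for some incoherent matrices $B$, the problem is
ill-conditioned under adversarial noise. Kostin, Krahmer and St\"oger
\cite{KKS} proved adversarial bounds that scale as the square root of the noise
level. These results do not give the rate of \cite{CFWY} for random noise.

Nonconvex methods were analyzed in \cite{LLSW,MWCC}. Recently, Pinilla and
Egiazarian \cite{PE} obtained the rate $\sigma\sqrt K$ under Gaussian noise for
a different, constrained estimator. Like us, they use a linear normalization
and a flatness constraint, and they separate the part of the design that is
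independent of the data. They do not analyze \eqref{eq:cvx}. Cui and Xu
\cite{CX} give another way to expose local strong convexity in factorized
problems.

Several ideas in our proof are borrowed. Certifying a stationary point of a
factorized loss as the convex solution is the strategy of \cite{CCFMY,CFWY}.
Solving a restricted problem and then checking dual feasibility is the
primal--dual witness method \cite{W}. Leave-one-out arguments for related
problems appear in \cite{EK,ZB,MWCC}, and deducing stability from a comparison
of objective values goes back at least to \cite{BE}. From Ma, Wang, Chi and
Chen \cite{MWCC} we take the two incoherence constraints, the use of the row
sums of $BB^\HH$ to control a gradient step, and the plan of the induction in
Appendix~\ref{app:gd}. Our contribution is the non-iterative construction of
the exact solution, together with the estimates that make it short. No result
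of the papers cited in this section is used in the proofs.

\section{Discussion}\label{sec:disc}

The convex estimator can be analyzed without following an algorithm. The
analysis also shows, through \eqref{eq:sharp}, that the factor $\sqrt{\log m}$
in its error comes from shrinkage alone. We have treated the Fourier design
only, and have not revisited the Gaussian-design variants or the lower bound in
\cite{CFWY}. Our argument uses the decay of $BB^\HH$ away from the diagonal. It
would be interesting to know whether Theorem~\ref{thm:cvx} holds for every
isometry $B$ with rows of equal norm.

\appendix
\section*{Appendix structure}

Appendix~\ref{app:cvx} proves Theorem~\ref{thm:cvx}, and Appendix~\ref{app:gd}
proves Theorem~\ref{thm:gd}. Appendix~\ref{app:aux} records the textbook
concentration bounds that both use.

\section{Analysis: convex relaxation under Fourier design}\label{app:cvx}

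\subsection{Preliminaries}

Put $L=\log m$ and $\Gamma=C_\lambda$. We may assume $K\ge L\ge2$, since
otherwise the probability bounds are vacuous. After scaling, and after a
unitary change of basis for the $a_j$, we may also assume $\|h^\star\|=1$ and
$x^\star=e_1$.

Write the matrix with rows $a_j^\top$ as $[g,G]$, where $g$ is its first
column, and let $G_l$ be the $l$th row of $G$. Set
\[
\beta=Bh^\star,\qquad \nu=\|\beta\|_\infty=\mu/\sqrt m,\qquad
P=BB^\HH,\qquad W=P(D_{|g|^2}-I)P .
\]
Then $y=\beta\circ g+\xi$, and $G$ is independent of $(g,\xi)$. The rows of the
projection $P$ have norm $\sqrt{K/m}$, and its entries have modulus at most
$K/m$.

\paragraph{Coordinates.}
For $z=(p,q)\in\CC^K\times\CC^{K-1}$ define
\[
h=(1-\lambda)h^\star+p,\quad x=(1,q),\quad Z(z)=hx^\top,\quad
\theta=\|h\|/\|x\|,\quad u=Bp,\quad v=Gq .
\]
Thus $Z(0)=(1-\lambda)Z^\star$, and $Z(\lambda\zeta)=Z^\star$ for
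$\zeta=(h^\star,0)$. The residual and the objective are
\begin{align}
r(z)&=y-Bh\circ(g+v)=\xi-g\circ(u-\lambda\beta)-Bh\circ v,\label{eq:r}\\
f(z)&=F(Z(z))=\|r(z)\|^2+2\lambda\|h\|\|x\| .\notag
\end{align}
The Jacobian of $-r$ is $J(z)=[D_{g+v}B,\;D_{Bh}G]$, and we write $J_0=J(0)$.
Let
\[
Y(z)=\A^*(r(z))=B^\HH D_{r(z)}[\bar g,\bar G],\qquad
R(z)=B^\HH D_{r(z)}\bar G ,
\]
so that $R$ is $Y$ without its first column. With the convention
$f(z+\delta)=f(z)+2\re(\delta^\HH\nabla f(z))+o(\|\delta\|)$,
\begin{equation}\label{eq:grad}
\nabla f=-J^\HH r+\lambda(h/\theta,\;\theta q)
=\big(-Y\bar x+\lambda h/\theta,\;\;-R^\top\bar h+\lambda\theta q\big).
\end{equation}

\paragraph{The constraint set.}
Fix a number $s\ge\sigma$. For Theorem~\ref{thm:cvx} we will take $s=\sigma$.
Put
\[
\rho=s\sqrt{\Gamma K},\qquad \tau=\Gamma s\sqrt{KL},\qquad
\eps=\Gamma^2L^2\sqrt K\,(\nu+s),
\]
and define the compact convex set
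\[
\cC=\{z:\ \|z\|\le\rho,\ \ \|Gq\|_\infty\le\tau,\ \ \|Bp\|_\infty\le s\}.
\]
Throughout, $\Gamma$ exceeds a large absolute constant and $\eps$ is below a
small absolute constant. For $s=\sigma$, the latter follows from
\eqref{eq:hyp}. Implied constants do not depend on $\Gamma$. We use the
following consequences of the definitions without further mention:
\[
\lambda\le\tau,\qquad \rho\sqrt L=\frac{\tau}{\sqrt\Gamma},\qquad
\Gamma L^{3/2}\tau\le\eps,\qquad \Gamma L^{3/2}\tau(\nu+s)=\eps s,\qquad
\sqrt{\frac Km}\le\nu\sqrt K\le\frac{\eps}{\Gamma^2L^2}.
\]

\subsection{Two key lemmas}

\begin{lemma}\label{lem:event}
With probability $1-O(m^{-10})$, all of the following hold.
\begin{enumerate}
\item[(a)] $\|g\|_\infty\lesssim\sqrt L$,
$\|\xi\|_\infty\lesssim\sigma\sqrt L$ and
$\|P(\bar g\circ\xi)\|_\infty\lesssim\eps\sigma$.
\item[(b)] $\|D_wG\|\lesssim\sqrt L\,\|w\|+\sqrt K\,\|w\|_\infty$ for all
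$w\in\CC^m$. In particular, $\max_l\|G_l\|\lesssim\sqrt K$.
\item[(c)] $\|P\|_{\infty\to\infty}\lesssim L$ and
$\|W\|_{\infty\to\infty}\lesssim\sqrt{KL^3/m}$.
\item[(d)] $\|J_0^\HH J_0-I\|\lesssim\eps/(\Gamma\sqrt L)$.
\item[(e)] $\|r(0)\|_\infty\lesssim\sigma\sqrt L$,
$\|R(0)\|\lesssim\sigma\sqrt{KL}$ and $\|\nabla f(0)\|\lesssim\sigma\sqrt K$.
\end{enumerate}
\end{lemma}

The second lemma is deterministic. It is stated on the dilate $2\cC$ for later
use in Appendix~\ref{app:gd}.

\begin{lemma}\label{lem:geom}
On the event of Lemma~\ref{lem:event}, the following hold on $2\cC$.
\begin{enumerate}
\item[(i)] $\|r(z)\|_\infty\lesssim s\sqrt L$ and
$\|R(z)\|\lesssim\tau/\sqrt\Gamma$.
\item[(ii)] $\|J(z)\|\le2$, and the map $z\mapsto z-\nabla f(z)$ is
$O(\eps)$-Lipschitz.
\item[(iii)] $\|B(p-\nabla_pf(z))\|_\infty\lesssim\eps s$.
\end{enumerate}
\end{lemma}

They are proved in Appendices~\ref{pf:event} and~\ref{pf:geom}.

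\subsection{Proof of Theorem \ref{thm:cvx}}

Take $s=\sigma$, so that $\tau=\lambda$, and work on the event of
Lemma~\ref{lem:event}. Integrating Lemma~\ref{lem:geom}(ii) along a segment
gives
\begin{equation}\label{eq:sc}
f(z')\ge f(z)+2\re\big((z'-z)^\HH\nabla f(z)\big)+\tfrac12\|z'-z\|^2,
\qquad z,z'\in\cC .
\end{equation}
Let $\hat z=(\hat p,\hat q)$ minimize $f$ over $\cC$. At $z=\hat z$ the linear
term in \eqref{eq:sc} is nonnegative, so
\begin{equation}\label{eq:growth}
\tfrac12\|z'-\hat z\|^2\le f(z')-f(\hat z),\qquad z'\in\cC .
\end{equation}
We remove the three constraints in turn.

\paragraph{Step 1: the constraint on $\|z\|$ is slack.}
Apply \eqref{eq:sc} with $z=0$ and $z'=\hat z$. Since $f(\hat z)\le f(0)$,
Lemma~\ref{lem:event}(e) gives
\begin{equation}\label{eq:l2}
\|\hat z\|\le4\|\nabla f(0)\|\le C\sigma\sqrt K<\rho .
\end{equation}

\paragraph{Step 2: the constraint on $Gq$ is slack.}
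For each $l$, let $f^{(l)}=f-|r_l|^2$, and let $\cC^{(l)}\supseteq\cC$ be
obtained by deleting the constraint $|G_lq|\le\tau$. Let
$z^{(l)}=(p^{(l)},q^{(l)})$ be the lexicographically first minimizer of
$f^{(l)}$ over the compact set $\cC^{(l)}$. This point is independent of $G_l$,
and $\|q^{(l)}\|\le\rho$. By \eqref{eq:tail}, with probability at least
$1-m^{-15}$,
\[
|G_lq^{(l)}|\le4\rho\sqrt L\le\tau/2\qquad\text{for all }l .
\]
In particular $z^{(l)}\in\cC$. Since $f^{(l)}(z^{(l)})\le f^{(l)}(\hat z)$,
inequality \eqref{eq:growth} and Lemma~\ref{lem:geom}(i) give
\[
\tfrac12\|z^{(l)}-\hat z\|^2\le f(z^{(l)})-f(\hat z)
\le|r_l(z^{(l)})|^2\lesssim\sigma^2L .
\]
Therefore, for every $l$,
\[
|G_l\hat q|\le\tau/2+\|G_l\|\,\|z^{(l)}-\hat z\|
\le\tau/2+C\sigma\sqrt{KL}<\tau .
\]

\paragraph{Step 3: the minimizer is stationary.}
By Lemma~\ref{lem:geom}(iii), the vector $\hat p-\nabla_pf(\hat z)$ satisfies
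the convex constraint $\|Bp\|_\infty\le s$, as does $\hat p$. The other two
constraints are slack at $\hat z$. Hence $\hat z-t\nabla f(\hat z)\in\cC$ for
all small $t>0$, and minimality forces $\nabla f(\hat z)=0$.

\paragraph{Step 4: the minimizer solves the convex program.}
Evaluate $h,x,r,Y,R$ at $\hat z$. Put $\tilde h=h/\|h\|$,
$\tilde x=\bar x/\|x\|$ and
$\hat Z=Z(\hat z)=\|h\|\|x\|\,\tilde h\tilde x^\HH$. By \eqref{eq:grad},
stationarity says that $Y\tilde x=\lambda\tilde h$ and that
$Y^\HH\tilde h-\lambda\tilde x$ is a multiple of $e_1$. The first relation
makes this multiple orthogonal to $\tilde x$, whose first entry is nonzero.
Hence $Y^\HH\tilde h=\lambda\tilde x$, and $\lambda$ is a singular value of
$Y$.

The matrix $Y$ differs from $[0,R]$ by a matrix of rank at most one. Its second
singular value is therefore at most $\|R\|$, and $\|R\|\le\lambda/2$ by
Lemma~\ref{lem:geom}(i). So $\lambda$ is the largest singular value of $Y$, and
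it is simple. Expanding any $Z$ in its SVD now shows that
$\re\langle Y,Z\rangle\le\lambda\|Z\|_*$, with equality exactly when $Z$ is a
nonnegative multiple of $\hat Z$. Consequently
\[
F(Z)-F(\hat Z)=\|\A(Z-\hat Z)\|^2
+2\big(\lambda\|Z\|_*-\re\langle Y,Z\rangle\big)\ge0 .
\]
Equality requires $Z=t\hat Z$ and $(t-1)\A(\hat Z)=0$. Since
$\langle r,\A(\hat Z)\rangle=\langle Y,\hat Z\rangle=\lambda\|\hat Z\|_*>0$,
this forces $t=1$. Thus the rank-one matrix $\hat Z$ is the unique minimizer of
\eqref{eq:cvx}. Finally, \eqref{eq:l2} gives
\[
\|\hat Z-(1-\lambda)Z^\star\|_\F\le\|\hat p\|+\|h\|\,\|\hat q\|
\lesssim\sigma\sqrt K ,
\]
and so $\|\hat Z-Z^\star\|_\F\le\lambda+C\sigma\sqrt K\le2\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:event}}\label{pf:event}

\paragraph{(a)}
The first two bounds follow from sub-Gaussian tails and a union bound. The
variables $\bar g_j\xi_j$ are independent and centered, with $\psi_1$-norm
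$O(\sigma)$. Applying \eqref{eq:bern} to each row of $P$ gives
$\|P(\bar g\circ\xi)\|_\infty\lesssim\sigma\sqrt{KL/m}\le\eps\sigma$.

\paragraph{(b)}
For a nonempty set $S$ of rows, let $G_S$ be the corresponding submatrix.
Lemma~\ref{lem:gauss} with $t=12|S|L$ gives $\|G_S\|^2\lesssim K+|S|L$, with
failure probability $O(m^{-12|S|})$. There are at most $m^k$ sets of size $k$,
so this holds for all $S$ with probability $1-O(m^{-11})$. Given $w$, let
$S_t=\{j:|w_j|^2>t\}$. Then
\[
\|D_wG\|^2=\Big\|\int_0^{\|w\|_\infty^2}G_{S_t}^\HH G_{S_t}\,dt\Big\|
\lesssim\int_0^{\|w\|_\infty^2}(K+|S_t|L)\,dt
=K\|w\|_\infty^2+L\|w\|^2 .
\]

\paragraph{(c)}
Let $d(j,k)$ be the cyclic distance modulo $m$. For $d=d(j,k)\ge1$, summing a
geometric series gives $|P_{jk}|\le1/(m\sin(\pi d/m))\le1/(2d)$. Hence
$|P_{jk}|\le1/(1+d(j,k))$ for all $j,k$, which proves the first bound.

Next, fix $l,k$ and put $\kappa_{lk}=2/(1+d(l,k))$. We have
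$W_{lk}=\sum_jc_j(|g_j|^2-1)$ with $c_j=P_{lj}P_{jk}$. For each $j$, one of
$d(l,j)$ and $d(j,k)$ is at least $d(l,k)/2$. Therefore
\[
|c_j|\le\kappa_{lk}(|P_{lj}|+|P_{jk}|),\qquad
\|c\|\le2\kappa_{lk}\sqrt{K/m},\qquad \|c\|_\infty\le2\kappa_{lk}K/m .
\]
By \eqref{eq:bern} with $t=12L$, we get
$|W_{lk}|\lesssim\kappa_{lk}\sqrt{KL/m}$ for all $l,k$. Since
$\sum_k\kappa_{lk}\lesssim L$, the second bound follows.

\paragraph{(d)}
Recall that $J_0=[D_gB,\,(1-\lambda)D_\beta G]$. Since $B$ is an isometry and
$W$ is Hermitian,
\[
\|B^\HH D_{|g|^2}B-I\|=\|W\|\le\|W\|_{\infty\to\infty}\lesssim\sqrt{KL^3/m}.
\]
Conditionally on $g$, \eqref{eq:fixed} gives
$\|B^\HH D_{\bar g\circ\beta}G\|\lesssim\nu\sqrt{KL}$. Lemma~\ref{lem:gauss}
with $Q=D_\beta$ and $t=12L$ gives
\[
\|(1-\lambda)^2G^\HH D_{|\beta|^2}G-I\|\lesssim\nu\sqrt K+\lambda .
\]
Thus every block of $J_0^\HH J_0-I$ has norm $O(\eps/(\Gamma\sqrt L))$.

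\paragraph{(e)}
We have $r(0)=\xi+\lambda g\circ\beta=\xi+\lambda J_0\zeta$. Since
$\lambda\nu\le\eps\sigma$, part (a) bounds $\|r(0)\|_\infty$. This vector is
independent of $G$, so \eqref{eq:fixed} bounds $\|R(0)\|$. By \eqref{eq:grad},
\[
\nabla f(0)=-J_0^\HH\xi-\lambda(J_0^\HH J_0-I)\zeta .
\]
By (d), the second term has norm $O(\eps\sigma\sqrt K)$, and $\|J_0\|\le2$.
Condition on the design and apply \eqref{eq:hoef} with $t=20K$ to
$(J_0\delta)^\HH\xi$, for each $\delta$ in a $1/4$-net of the unit sphere of
$\CC^{2K-1}$. This gives $\|J_0^\HH\xi\|\lesssim\sigma\sqrt K$, with failure
probability $O(9^{4K}e^{-20K})=O(m^{-10})$. \qed

\subsection{Proof of Lemma \ref{lem:geom}}\label{pf:geom}

Let $z\in2\cC$. Then $\|u\|\le2\rho$, $\|u\|_\infty\le2s$,
$\|v\|_\infty\le2\tau$ and $\|Bh\|_\infty\le\nu+2s$. Also $\|h\|$, $\|x\|$ and
$\theta$ are $1+O(\eps)$. Below, (a)--(e) refer to Lemma~\ref{lem:event}.

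\paragraph{(i)}
Put $w=r(0)-r(z)$. By \eqref{eq:r},
\[
w=g\circ u+Bh\circ v=J_0z+u\circ v .
\]
The first expression gives
$\|w\|_\infty\lesssim s\sqrt L+(\nu+s)\tau\lesssim s\sqrt L$, and the second
gives $\|w\|\lesssim\rho$. With (e), this bounds $\|r(z)\|_\infty$. By (b)
and (e),
\[
\|R(z)\|\le\|R(0)\|+\|D_{\bar w}G\|\lesssim s\sqrt{KL}+\rho\sqrt L
\lesssim\tau/\sqrt\Gamma .
\]

\paragraph{(ii)}
By (b), $\|J(z)-J_0\|\le\|v\|_\infty+\|D_uG\|\lesssim\tau$. With (d), this
yields $\|J^\HH J-I\|\lesssim\eps$ and $\|J\|\le2$. Differentiating
\eqref{eq:grad} in the direction $\delta=(\delta_p,\delta_q)$ gives
\[
J^\HH J\delta-(R\bar\delta_q,\;R^\top\bar\delta_p)+O(\lambda\|\delta\|),
\]
because $z\mapsto(h/\theta,\theta q)$ has bounded derivative when $\|h\|$ and
$\|x\|$ are near $1$. By (i), this expression is $\delta+O(\eps\|\delta\|)$.
The claim follows since $2\cC$ is convex.

\paragraph{(iii)}
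By \eqref{eq:grad},
$B(p-\nabla_pf)=u+P((\bar g+\bar v)\circ r)-\lambda Bh/\theta$. Substitute
\eqref{eq:r} into $\bar g\circ r$. Since $u-\lambda\beta$ lies in the range of
$P$, the term $u$ cancels and we obtain
\[
B(p-\nabla_pf)=P(\bar g\circ\xi)-W(u-\lambda\beta)
+P(\bar v\circ r-\bar g\circ Bh\circ v)+\lambda(\beta-Bh/\theta).
\]
By (a), (c) and (i), the $\ell_\infty$ norms of these four terms are at most
constant multiples of
\[
\eps\sigma,\qquad s\sqrt{KL^3/m},\qquad L^{3/2}\tau(\nu+s),\qquad
\lambda(\nu+s).
\]
Each of these is at most $\eps s$. \qed

\section{Analysis: nonconvex gradient method under Fourier design}\label{app:gd}

We keep the notation of Appendix~\ref{app:cvx}, but now take
\[
s=(\Gamma\sigma+\nu)\sqrt L,\qquad\text{so that}\qquad
s\sqrt K=\lambda+\sqrt{\mu^2KL/m}.
\]
The hypotheses of Theorem~\ref{thm:gd} make $\eps/\eta$ smaller than any
prescribed absolute constant. We work on the event of Lemma~\ref{lem:event},
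and again write $f^{(l)}=f-|r_l|^2$.

\subsection{The update in coordinates}

For $\gamma=(\gamma_p,\gamma_q)$, put $\gamma_1=h^\HH\gamma_p-q^\HH\gamma_q$
and $\alpha=1-\eta\gamma_1/\theta$. Define
\[
\Psi(z,\gamma)=\Big(\alpha\theta\gamma_p+\frac{\gamma_1}{\theta}h,\;\;
\frac{\gamma_q-\gamma_1q}{\alpha\theta}\Big),\qquad
T(z)=z-\eta\Psi(z,\nabla f(z)).
\]
Define $T^{(l)}$ in the same way from $f^{(l)}$, setting it to zero wherever
the formula is undefined. Let $H=I+\zeta\zeta^\HH$ and
$|z|_H=\|H^{-1/2}z\|$.

\begin{lemma}\label{lem:step}
If $h^tx^{t\HH}=Z(z)$ with $z\in\cC$, then $h^{t+1}(x^{t+1})^\HH=Z(T(z))$, and
$T(z)=(p^+,q^+)$ satisfies $\|Bp^+\|_\infty\le s$. On $2\cC$, the map $T$ is
$(1-\eta/2)$-Lipschitz for both $\|\cdot\|$ and $|\cdot|_H$, and
\[
\|T(0)\|\lesssim\eta\sigma\sqrt K,\qquad
\|T(z)-T^{(l)}(z)\|\lesssim\eta s\sqrt L .
\]
\end{lemma}

\begin{proof}
On $2\cC$, Lemmas~\ref{lem:event}(e) and~\ref{lem:geom} give
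$\|\nabla f\|\lesssim\rho$ and
$\|\nabla f-\nabla f^{(l)}\|\le|r_l|\,\|J\|\lesssim s\sqrt L\le\rho$. So $z$,
$\nabla f$ and $\nabla f^{(l)}$ all have norm at most $\eps$.

Let $\gamma=\nabla f(z)$. Since $\|h^t\|=\|x^t\|$, we have $h^t=h/\omega$ and
$\overline{x^t}=\omega x$ for some $\omega$ with $|\omega|^2=\theta$. Then
\eqref{eq:gd} and \eqref{eq:grad} give
\[
\omega h^{t+1/2}=h-\eta\theta\gamma_p,\qquad
\overline{x^{t+1/2}}/\omega=x-\eta\gamma_x/\theta,\qquad
\text{where }\gamma_x=-Y^\top\bar h+\lambda\theta x .
\]
The last $K-1$ entries of $\gamma_x$ form $\gamma_q$, and
$x^\HH\gamma_x=h^\HH\gamma_p$. So its first entry is $\gamma_1$, and the first
entry of $x-\eta\gamma_x/\theta$ is $\alpha$. Dividing this vector by $\alpha$
and multiplying $h-\eta\theta\gamma_p$ by $\alpha$ gives the coordinates
$T(z)$. Balancing does not change the product.

Next,
$p^+=(1-\eta\alpha\theta)p+\eta\alpha\theta(p-\gamma_p)-\eta\gamma_1h/\theta$.
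Here $\alpha\theta=1+O(\eps)$, $\gamma_1=O(\eps)$ and $\|Bh\|_\infty\le2s$.
Lemma~\ref{lem:geom}(iii) therefore gives
$\|Bp^+\|_\infty\le(1-\eta+C\eta\eps)s\le s$.

Finally, for $\|z\|,\|\gamma\|\le\eps$, the definition has the form
$\Psi(z,\gamma)=(H+E(z,\gamma))\gamma$, where the matrix $E$ has norm $O(\eps)$
and is $O(1)$-Lipschitz. Hence $\Psi(z,\gamma)-H\gamma$ is $O(\eps)$-Lipschitz
in $(z,\gamma)$. This gives the two displayed bounds in the lemma. With
Lemma~\ref{lem:geom}(ii), it also shows that $T(z)-(I-\eta H)z$ is
$O(\eta\eps)$-Lipschitz on $2\cC$. The eigenvalues of $H$ are $1$ and $2$, so
$I-\eta H$ has operator norm $1-\eta$ for both norms.
\end{proof}

\subsection{Inductive analysis}

The base case is the following lemma, proved in Appendix~\ref{pf:init}.

\begin{lemma}\label{lem:init}
There are random points $z^{0,(l)}$, each independent of the corresponding row
$G_l$, such that the following holds with probability $1-O(m^{-10})$. We have
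$h^0x^{0\HH}=Z(z^0)$ for some $z^0\in\cC$, with $\|z^0\|\lesssim s\sqrt K$ and
$\max_l\|z^0-z^{0,(l)}\|\lesssim s$.
\end{lemma}

Let $z^{t+1}=T(z^t)$ and $z^{t+1,(l)}=T^{(l)}(z^{t,(l)})$. The second sequence
is independent of $G_l$. By \eqref{eq:tail}, with probability $1-O(m^{-15})$ we
have $|G_lq^{t,(l)}|\le6\sqrt L\,\|q^{t,(l)}\|$ for all $l$ and all
$t\le m^{20}$. We claim that, for a large absolute constant $C_0$ and all such
$t$,
\begin{equation}\label{eq:ind}
z^t\in\cC\qquad\text{and}\qquad\max_l\|z^t-z^{t,(l)}\|\le C_0s\sqrt L .
\end{equation}
Suppose this holds at time $t$. Then $z^{t,(l)}\in2\cC$, because $L\le K$,
$\|G_j\|\lesssim\sqrt K$ and $\|b_j\|=\sqrt{K/m}$. Lemma~\ref{lem:step} gives
$\|Bp^{t+1}\|_\infty\le s$ and, successively,
\begin{align*}
\|z^{t+1}\|&\le(1-\eta/2)\rho+C\eta\sigma\sqrt K\le\rho,\\
\|z^{t+1}-z^{t+1,(l)}\|&\le(1-\eta/2)C_0s\sqrt L+C\eta s\sqrt L
\le C_0s\sqrt L,\\
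|G_lq^{t+1}|&\le12\rho\sqrt L+CC_0s\sqrt{KL}\le\tau .
\end{align*}
This proves \eqref{eq:ind}, and hence $h^tx^{t\HH}=Z(z^t)$ for $t\le m^{20}$.

\subsection{The base case: spectral initialization}\label{pf:init}

We prove Lemma~\ref{lem:init}. Write $\A^*(y)=[c,N]$, where
\[
c=h^\star+B^\HH X,\qquad X=(|g|^2-1)\circ\beta+\bar g\circ\xi,\qquad
N=B^\HH D_y\bar G .
\]
Let $N^{(l)}=N-y_lb_l\bar G_l$. The $X_j$ are independent and centered, with
$\psi_1$-norm $O(s/\sqrt L)$, and $\|y\|_\infty\lesssim s$. Apply
\eqref{eq:bern} to each entry of $B^\HH X$ and $PX$, and \eqref{eq:fixed} to
$N$ and each $N^{(l)}$. With probability $1-O(m^{-10})$,
\[
\|c-h^\star\|+\|N\|+\max_l\|N^{(l)}\|\lesssim s\sqrt K,\qquad
\|PX\|_\infty\lesssim\eps s .
\]

Let $N'$ be $N$ or $N^{(l)}$. The leading SVD term of $[c,N']$ is a best
rank-one approximation in spectral norm. It therefore lies within
$2\|[c,N']-Z^\star\|\lesssim s\sqrt K$ of $Z^\star$. In particular its first
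column is nonzero, and since $\lambda\le s\sqrt K$, it equals $Z(z)$ with
$\|z\|\le Cs\sqrt K\le\rho$. This defines $z^0$ and $z^{0,(l)}$. (If the first
column vanishes, set the point to zero.) The point $z^{0,(l)}$ does not depend
on $G_l$. The singular vector equations read
\begin{equation}\label{eq:fp}
h=\frac{c+N'\bar q}{1+\|q\|^2},\qquad q=\frac{N'^\top\bar h}{\|h\|^2}.
\end{equation}
Their right sides are $O(\rho)$-Lipschitz functions of $z$ on the ball
$\|z\|\le\rho$.

From now on, evaluate $h,q,v$ at $z^0$. The first equation gives
$(1+\|q\|^2)Bh=\beta+PX+P(y\circ\bar v)$, so
\begin{equation}\label{eq:flat}
\|Bh-\beta\|_\infty\lesssim s(\eps+L\|v\|_\infty).
\end{equation}
Subtract the equations \eqref{eq:fp} for $N$ and $N^{(l)}$, and absorb the
Lipschitz term. Using \eqref{eq:flat} and $Ls\sqrt K\le\eps$, we get
\[
\|z^0-z^{0,(l)}\|\lesssim
|y_l|\big(\|b_l\|\,|v_l|+\|G_l\|\,|b_l^\HH h|\big)
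\lesssim s(1+\|v\|_\infty).
\]
By \eqref{eq:tail}, with probability at least $1-m^{-15}$ we have
$|G_lq^{0,(l)}|\le4\sqrt L\,\|q^{0,(l)}\|$ for all $l$. Hence
\[
\|v\|_\infty\le4\rho\sqrt L+Cs\sqrt K(1+\|v\|_\infty).
\]
Since $s\sqrt K\le\eps$, this gives $\|v\|_\infty\le C\rho\sqrt L\le\tau$, and
so $\|z^0-z^{0,(l)}\|\lesssim s$. Finally, \eqref{eq:flat} gives
$\|Bp^0\|_\infty\le\|Bh-\beta\|_\infty+\lambda\nu\lesssim\eps s$. Thus
$z^0\in\cC$. \qed

\subsection{Proof of Theorem \ref{thm:gd}}

Put $e^t=z^t-\lambda\zeta$. With $h,x,q$ evaluated at $z^t$, we have
$e^t=(h-h^\star,q)$, $\|e^t\|\le\eps$, and
\[
d_t=\min_{a\ne-1}\big\|\big(h/(1+a)-h^\star,\;(1+a)x-e_1\big)\big\| .
\]
One entry of this vector is $a$, and $a=0$ gives the value $\|e^t\|$. So only
$|a|\le\|e^t\|$ matters. For such $a$ the vector equals
$(h-h^\star-ah^\star,\,a,\,q)+O(\|e^t\|^2)$. The norm of the leading term is
smallest at $a=\zeta^\HH e^t/2$, where its square is
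$\|e^t\|^2-|\zeta^\HH e^t|^2/2=|e^t|_H^2$. Therefore
\[
d_t=(1+O(\eps))\,|e^t|_H .
\]

Lemma~\ref{lem:init} now gives $d_0\lesssim s\sqrt K$, which is the first
claim. By Lemma~\ref{lem:step} and \eqref{eq:ind},
$|z^t|_H\le(1-\eta/2)^t|z^0|_H+C\sigma\sqrt K$. Hence
\[
d_t\le(1+C\eps)(1-\eta/2)^td_0+C\lambda .
\]
Since $C\eps\le\eta/4$, the second claim follows for $t\ge1$, and it is trivial
for $t=0$. Lastly, $\|e^t\|^2\le2|e^t|_H^2$, so
\[
\|Z(z^t)-Z^\star\|_\F^2=\|h-h^\star\|^2+\|h\|^2\|q\|^2
\le(1+C\eps)\|e^t\|^2\le4d_t^2 .
\]
This is the third claim. \qed

\section{Auxiliary lemmas}\label{app:aux}

We use the following standard facts. Their complex versions follow by
separating real and imaginary parts.

Let $X_j$ be independent centered random variables and let $c$ be a fixed
vector. Bernstein's and Hoeffding's inequalities
\cite[Theorems 2.8.2 and 2.6.3]{V} state that, for $t>0$, each of the bounds
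\begin{align}
\Big|\sum_jc_jX_j\Big|&\lesssim\max_j\|X_j\|_{\psi_1}
\big(\|c\|\sqrt t+\|c\|_\infty t\big),\label{eq:bern}\\
\Big|\sum_jc_jX_j\Big|&\lesssim\max_j\|X_j\|_{\psi_2}\,\|c\|\sqrt t
\label{eq:hoef}
\end{align}
holds with probability $1-O(e^{-t})$. Also
$\|XX'\|_{\psi_1}\lesssim\|X\|_{\psi_2}\|X'\|_{\psi_2}$
\cite[Lemma 2.7.7]{V}.

The unit sphere of $\CC^n$ has a $1/4$-net with at most $9^{2n}$ points. Over
such a net, $\max_\delta|\delta^\HH w|\ge\|w\|/2$ for every vector $w$, and
$\max_\delta|\delta^\HH M\delta|\ge\|M\|/2$ for every Hermitian matrix $M$
\cite[Corollary 4.2.13 and Section 4.4.1]{V}.

The squared modulus of a standard complex Gaussian is a standard exponential
variable. Hence, if $q$ is independent of $G_l$,
\begin{equation}\label{eq:tail}
\mathbb P\big(|G_lq|>t\|q\|\big)\le e^{-t^2}.
\end{equation}

The last fact is also well known, and we include its proof.

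\begin{lemma}\label{lem:gauss}
Let $Q$ be a fixed matrix with $m$ columns and let $t>0$. With probability
$1-O(e^{-t})$,
\[
\big\|G^\HH Q^\HH QG-\|Q\|_\F^2I\big\|\lesssim
\|Q\|\,\|Q\|_\F\sqrt{K+t}+\|Q\|^2(K+t),
\]
and hence $\|QG\|^2\lesssim\|Q\|_\F^2+\|Q\|^2(K+t)$. In particular, if $K\ge L$
and $w$ is independent of $G$, then with probability $1-O(m^{-12})$,
\begin{equation}\label{eq:fixed}
\|B^\HH D_wG\|+\|B^\HH D_w\bar G\|\lesssim\sqrt K\,\|w\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $q$, the variable $\|QGq\|^2$ is a sum of independent
standard exponential variables weighted by the squared singular values of $Q$.
The weights have sum $\|Q\|_\F^2$, Euclidean norm at most $\|Q\|\|Q\|_\F$, and
maximum $\|Q\|^2$. Apply \eqref{eq:bern} at level $t+5K$ and take a union bound
over a $1/4$-net. For \eqref{eq:fixed}, take $Q=B^\HH D_w$ and $t=12L$. Then
$\|Q\|\le\|w\|_\infty$ and $\|Q\|_\F\le\sqrt K\|w\|_\infty$, and $\bar G$ has
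the same law as $G$.
\end{proof}

\end{document}
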